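# Computing All Minimal-Change Adaptations of Quantified ABoxes over $\mathcal{ELHI}_\bot$ TBoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptation in case-based reasoning can be modelled as the revision of an ABox under a fixed TBox. Ideally, the result keeps a maximal set of the consequences of the retrieved case. We study this requirement for quantified ABoxes, that is, ABoxes with existential variables, compared by classical entailment. An optimal result need not exist, and the known algorithms for finite optimal results restrict the cycles of the TBox. We remove this restriction. For every $\mathcal{ELHI}_\bot$ TBox, consistent case, target problem and finite set of forbidden conjunctive queries, there are finitely many optimal results up to equivalence, and we compute all of them. In particular, their existence is decidable. If the forbidden queries are absent or are $\mathcal{EL}$ concept assertions, existence is 2ExpTime-complete for $\mathcal{EL}_\bot$ and $\mathcal{ELH}_\bot$. For $\mathcal{EL}$ with regular role inclusions, and hence for the TBoxes of OWL 2 EL and $\mathcal{EL}^{++}$, it is undecidable. These results also hold for optimal repairs of quantified ABoxes.

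## 1 Introduction

Description logics (DLs) separate the general knowledge of a domain, kept in a TBox, from descriptions of particular situations, kept in ABoxes. This division suits case-based reasoning, where a stored case is retrieved and then adapted to a new problem. Lieber [17] proposed to treat adaptation as belief revision: the new problem is accepted, and the retrieved case is changed as little as consistency allows.

Chang, Sattler and Gu [12] carried this view to the DL $\mathcal{EL}_\bot$. They ask for an adaptation that is independent of syntax and makes a minimal change. Their algorithm unfolds the case to a chosen depth, which gives an ABox with variables, and deletes conflicting atoms from it. Minimality remains informal in their work, and nothing tells the user whether some finite unfolding keeps everything that can be kept.

Work on optimal repairs gives minimality a precise meaning: no logically stronger result is acceptable [5]. For ABoxes with variables under classical entailment, finite optimal repairs have been computed for cycle-restricted or terminating TBoxes [2,4]. For general $\mathcal{EL}$ TBoxes there are finite representations of possibly infinite repairs [1]. To our knowledge, no procedure was known for deciding whether a finite optimal result exists, even in $\mathcal{EL}$.

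This paper gives such a procedure and shows where it stops being possible. There are three results.

1. For arbitrary $\mathcal{ELHI}_\bot$ TBoxes, all optimal solutions can be computed, even when arbitrary conjunctive queries are forbidden as consequences (Theorem 1).
2. For $\mathcal{EL}_\bot$ and $\mathcal{ELH}_\bot$, with only $\mathcal{EL}$ concept assertions forbidden, existence of an optimal solution is 2ExpTime-complete (Theorem 2).
3. For $\mathcal{EL}$ with regular role inclusions, existence is undecidable, and so is optimality of a given solution (Theorem 3). Thus the extension to $\mathcal{EL}^{++}$ planned in [12] cannot be complete for this reading of minimal change.

Proofs are given in the Appendix.

## 2 The Description Logic $\mathcal{ELHI}_\bot$

A *role* $\rho$ is a role name $r$ or an inverse $r^-$, where $r^-(x,y)$ means $r(y,x)$. *Concepts* are given by $C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists\rho.C$. A *TBox* $\mathcal T$ is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $\rho\sqsubseteq\sigma$, with the usual semantics. We write $\sqsubseteq^*$ for the reflexive-transitive closure of the role inclusions and their inverses. Successively omitting inverses, role inclusions and $\bot$ gives $\mathcal{ELH}_\bot$, $\mathcal{EL}_\bot$ and $\mathcal{EL}$. Nominals $\{a\}$ serve only as a tool in our constructions.

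We fix the finite signature of the input, with a nonempty set $\mathsf{Ind}$ of individuals. A *structure* consists of a countable domain containing $\mathsf{Ind}$ and a set of atoms $A(x)$ and $r(x,y)$. Its other elements are *variables*. Structures also serve as interpretations. A finite structure, with its variables read existentially, is a *quantified ABox* (qABox), or equivalently a Boolean conjunctive query. Every consistent ordinary ABox unfolds into an equivalent qABox.

We use the following notation.

- $X\subseteq Y$ is inclusion of domains and of atoms.
- $X\to Y$ means that there is a homomorphism that fixes the individuals.
- $X+Y$ is the union, with variables renamed apart.
- $X\times Y$ is the direct product, with $(a,a)$ identified with $a\in\mathsf{Ind}$.

A *model of* $X$ is a model $J$ of $\mathcal T$ with $X\to J$, and $X$ is *consistent* if it has one. We write $X\models Y$ if every finite $q\subseteq Y$ maps into every model of $X$. For qABoxes this is classical entailment under $\mathcal T$.

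Let $\mathsf{sub}$ contain the concept names and the subconcepts of $\mathcal T$. For $t\subseteq\mathsf{sub}$, let $\mathrm{cl}(t)$ be the set of members of $\mathsf{sub}$ that follow under $\mathcal T$ from the conjunction of $t$, and put
$$\mathrm{pre}_\rho(t)=\{\exists\sigma.C\in\mathsf{sub}\mid \rho\sqsubseteq^*\sigma,\ C\in t\}.$$
The *types* $\mathrm{tp}_X(x)$ are the least cl-closed sets such that $A\in\mathrm{tp}_X(x)$ if $A(x)$ holds in $X$, and $\mathrm{pre}_\rho(\mathrm{tp}_X(y))\subseteq\mathrm{tp}_X(x)$ if $\rho(x,y)$ holds in $X$.

The *chase* $\mathrm{ch}(X)$ is built recursively. Each element of type $t$ receives, for each $\exists\rho.C\in t$, a new $\rho$-successor of type $\mathrm{cl}(\{C\}\cup\mathrm{pre}_{\rho^-}(t))$. Every element is labelled with the concept names in its type, and the edges are closed under the role inclusions. The tree $W_t$ that grows from an element depends only on its type $t$. For consistent $X$, the following facts are standard.

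- $\mathrm{ch}(X)$ is a model of $X$ that maps into every model of $X$. Hence $X\models Y$ iff every finite part of $Y$ maps into $\mathrm{ch}(X)$.
- If $X'\subseteq X$, then $\mathrm{ch}(X')\subseteq\mathrm{ch}(X)$. Each type $\mathrm{tp}_X(x)$ is attained in some finite $X'\subseteq X$.

## 3 Formalization of Adaptation with Minimal Change

We extend the setting of [12] by variables and by forbidden consequences.

**Definition 1.** An *adaptation setting* is a tuple $(\mathcal T,\mathcal A,\mathcal N,\mathcal F)$. Here $\mathcal A$ is a consistent qABox (the retrieved case), $\mathcal N$ is a qABox (the target problem), and $\mathcal F$ is a finite set of qABoxes (the forbidden queries).

A qABox $B$ is a *repair* if $\mathcal A\models B$, and $B+\mathcal N$ is consistent and entails no member of $\mathcal F$. Then $B+\mathcal N$ is a *solution*. It is *optimal* if no solution is strictly stronger.

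Taking $\mathcal F=\emptyset$ gives adaptation by revision. Taking $\mathcal N=\emptyset$ gives optimal repair under classical entailment [2,4].

Optimal solutions meet requirements R1–R4 of [12], with R2 read up to equivalence. They entail $\mathcal N$, and they are equivalent to $\mathcal A+\mathcal N$ whenever $\mathcal A$ is a repair. They are consistent, and their definition is purely semantic. The requirement of minimal change becomes:

> **(R5)** $B+\mathcal N\models q$ for every qABox $q$ such that $B+q$ is a repair.

This is equivalent to optimality. If it fails, then $B+q+\mathcal N$ is a strictly stronger solution. Conversely, if $B'+\mathcal N$ is a strictly stronger solution, then it fails for $q=B'$.

*Remark 1.* A forbidden concept assertion $C(a)$ can be eliminated. For a fresh concept name $E$, add $C\sqcap E\sqsubseteq\bot$ to $\mathcal T$ and $E(a)$ to $\mathcal N$. No consequence of $\mathcal A$ mentions $E$, so the repairs and the entailments between solutions are unchanged.

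## 4 Existing Approaches to Minimal Change

### 4.1 Depth-bounded Approaches

The algorithm of [12] deletes atoms from a finite part of the chase. This can lose harmless consequences.

*Example 1.* The running example of [12] has $\mathcal T=\{A\sqsubseteq\exists r.A,\ A\sqsubseteq C,\ E\sqcap\exists r.A\sqsubseteq\bot\}$, $\mathcal A=\{A(a)\}$, $\mathcal N=\{E(a)\}$ and $\mathcal F=\emptyset$. Consider the repair
$$B=\{C(a),r(a,y),C(y),r(y,z),A(z)\}\cup\{A(x),r(x,y),r(x,y'),A(y'),r(y',z)\}.$$
The solution chosen in [12] corresponds to the first set alone, and is strictly weaker than $B+\mathcal N$.

Every repair maps into the infinite path from $a$, so its elements have levels. Send the successors of $a$ to $y$, the other variables of levels 0, 1 and 2 to $x$, $y'$ and $z$, and the rest to the path generated by $A(z)$. This shows that $B$ entails every repair. So $B+\mathcal N$ is the unique optimal solution. ∎

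### 4.2 Approaches Based on Optimal Repairs

The canonical repairs of [2,4] make several weakened copies of each object, as in Example 1. Under classical entailment they are built from a finite saturation of $\mathcal A$. Without one, an optimal solution may not exist.

*Example 2 (after [5]).* Let $\mathcal T=\{G\sqsubseteq\exists r.G,\ \exists r.G\sqsubseteq G\}$, $\mathcal A=\{G(a)\}$ and $\mathcal N=\emptyset$, and forbid $G(a)$. No element reachable from $a$ in a repair carries $G$. So a repair entails paths from $a$ only up to some length, and a longer path can always be added. ∎

General $\mathcal{EL}$ TBoxes have been handled when repairs are compared only by instance queries [2], or must be ordinary ABoxes [3]. Those problems are governed by simulations. Ours is governed by homomorphisms from infinite structures that have undirected cycles at every depth.

## 5 Our Approach for Adaptation Based on $\mathcal{ELHI}_\bot$

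We first cover all repairs by finitely many structures, which may be infinite. We then decide which of these structures follow from a finite part of themselves.

### 5.1 Profiles and Templates

The *variable graph* of a structure is the undirected multigraph on its variables with one edge for each role atom between variables. A qABox splits into *blocks*. Each ground atom is a block. So is each component of the variable graph, together with all atoms that mention its variables. A qABox maps into a structure iff each of its blocks does.

An *instance* of a qABox replaces some variables, possibly none, by individuals. Let $\mathfrak B$ be the finite set of blocks of instances of members of $\mathcal F$. Let $\gamma$ be the largest number of atoms in a member of $\mathcal F$, or 0 if $\mathcal F=\emptyset$. A structure is *sparse* if its variable graph has no cycle of length at most $\gamma$. Loops and parallel edges count as cycles.

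A block $p$ whose variable graph is a tree rolls up into a concept $C_p$ with nominals, such that $p\to J$ iff $C_p$ is nonempty in $J$. Let $\Gamma$ consist of $\mathsf{sub}$, all nominals, and the subconcepts of $C_p$ for all such blocks $p$ with at most $\gamma$ atoms. The *$\Gamma$-type* of an element is the set of concepts in $\Gamma$ that it satisfies.

The *profile* of a model $J$ of $\mathcal N$ records the $\Gamma$-types of the individuals and the set $\{p\in\mathfrak B\mid p\to J\}$. A model of $\mathcal N$ with profile $\pi$ is a *$\pi$-model*. The profile determines which members of $\mathcal F$ map into the model, and we call it *good* if none does. Let $K_\pi$ be the class of qABoxes that map into some $\pi$-model. By the properties of the chase, a consequence of $\mathcal A$ is a repair iff it lies in $K_\pi$ for some good $\pi$.

The *template* $D_\pi$ is the following finite structure.

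- Its elements are the $\Gamma$-types realized in $\pi$-models. Each individual is identified with its $\Gamma$-type.
- $A(t)$ holds iff $A\in t$.
- $r(t,t')$ holds iff some $\pi$-model has an $r$-edge from an element of $\Gamma$-type $t$ to one of $\Gamma$-type $t'$.

Finally, put
$$R_\pi=\mathrm{ch}(\mathcal A)\times D_\pi .$$
A forbidden query with cycles may map into $R_\pi$, so finite parts of $R_\pi$ need not be repairs. Nevertheless, these structures characterize optimality.

**Proposition 1.**
1. *For good $\pi$, a qABox $S$ entails every repair in $K_\pi$ iff $S\models R_\pi$.*
2. *For a repair $B$, the solution $B+\mathcal N$ is optimal iff $B+\mathcal N\models R_\pi$ for every good $\pi$ with $B\in K_\pi$.*

### 5.2 Regular Structures and Finite Supports

A structure is *regular* if its domain is partitioned into finite *bags*, indexed by the nodes of a finitely branching ordered tree, as follows.

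- The root bag contains $\mathsf{Ind}$. Each role atom lies within the root bag or joins a bag to a child bag.
- The nodes have finitely many *sorts*, and the root has a sort of its own.
- The sort of a node determines its enumerated bag, the atoms within that bag, the list of sorts of its children, and the atoms between its bag and theirs.

A regular structure is given by this finite description. Finite structures are regular, with one bag. The chase of $\mathcal A$ is regular, with a singleton bag for each new element and types as sorts. Multiplying each bag by $D_\pi$ shows that $R_\pi$ is regular. So is $R_\pi+\mathcal N$, with $\mathcal N$ placed in the root bag.

We say that $R$ has a *finite support* in $X$ if $X'\models R$ for some finite $X'\subseteq X$.

**Proposition 2.** *Given an $\mathcal{ELHI}_\bot$ TBox, a regular structure $R$ and a consistent regular structure $X$, it is decidable whether $R$ has a finite support in $X$. In particular, $X\models R$ is decidable for finite consistent $X$.*

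### 5.3 The Adaptation Algorithm

> **Algorithm 1.** *Input:* a setting $(\mathcal T,\mathcal A,\mathcal N,\mathcal F)$.
>
> For each good profile $\pi$:
> 1. Decide whether $R_\pi$ has a finite support in $R_\pi+\mathcal N$. If not, go to the next profile.
> 2. Enumerate the finite $B\subseteq R_\pi$ until $B+\mathcal N\models R_\pi$. Call the result $B_\pi$.
> 3. Compute the set $\Pi$ of good profiles $\pi'$ with $B_\pi\in K_{\pi'}$.
> 4. Output $B_\pi+\mathcal N$ if $\Pi\neq\emptyset$ and $B_\pi+\mathcal N\models R_{\pi'}$ for all $\pi'\in\Pi$.

**Theorem 1.** *For every adaptation setting with an $\mathcal{ELHI}_\bot$ TBox, Algorithm 1 terminates and outputs exactly the optimal solutions, up to equivalence. In particular, there are finitely many up to equivalence, and their existence is decidable. It is also decidable whether a given solution is optimal, and whether every solution is entailed by an optimal one.*

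Without inverse roles we obtain the exact complexity.

**Theorem 2.** *For $\mathcal{ELH}_\bot$ TBoxes and sets $\mathcal F$ of $\mathcal{EL}$ concept assertions, existence of an optimal solution is 2ExpTime-complete. It is already 2ExpTime-hard for $\mathcal{EL}_\bot$ with $\mathcal F=\emptyset$, and for $\mathcal{EL}$ with $\mathcal N=\emptyset$ and one forbidden assertion.*

The logic $\mathcal{EL}^{++}$ also allows role inclusions $r_1\circ\dots\circ r_k\sqsubseteq r$, and Definition 1 applies to them unchanged. OWL 2 EL requires such inclusions to be *regular*. We use only a special case: for some strict order on role names, each inclusion is a transitivity axiom or has all $r_i$ below $r$.

**Theorem 3.** *For $\mathcal{EL}$ TBoxes with regular role inclusions, it is undecidable whether an optimal solution exists, and whether a given solution is optimal. This holds with $\mathcal N=\emptyset$ and one forbidden assertion. If $\bot$ is allowed, it also holds with $\mathcal F=\emptyset$.*

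## 6 Discussion and Related Work

The closest work is that of Baader, Koopmann, Kriegel and Nuradiansyah [1–4]. The product $R_\pi$ is a semantic version of their canonical repairs, which pair objects with repair types. Baader and Kriegel [4] cover inverse roles, nominals and regular role inclusions under a termination assumption. Theorem 1 removes that assumption for $\mathcal{ELHI}_\bot$. Theorem 3 shows that no such result is possible for their full language.

Several ingredients come from other areas. Templates made of types underlie the connection between ontologies and constraint satisfaction [9]. Replacing a structure by one of large girth is a standard step in that field [13]. The pieces used in the Appendix follow Muller and Schupp's decomposition of context-free graphs [19].

With inverse roles, a structure may fail to map into the chase although all its finite parts do. This is known from query inseparability [10] and conservative extensions [16]. In Proposition 2, the source structure need not be a forest, and the finite knowledge base that should entail it is unknown. Theorem 3 is related in spirit to the undecidability of conservative extensions for linear existential rules [15], where the chase can also have elements of infinite degree.

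## 7 Conclusion and Future Work

For quantified ABoxes and $\mathcal{ELHI}_\bot$ TBoxes, a minimal-change adaptation can be computed whenever there is one, and its absence can be detected. In $\mathcal{EL}_\bot$ without forbidden queries, the existence problem is 2ExpTime-complete. With regular role inclusions it is undecidable.

We have not determined the complexity with inverse roles or with arbitrary forbidden queries. Decidability with nominals in the TBox also remains open.

## Appendix. Proofs for Propositions and Theorems

We use three published results.

**(T1)** The guarded negation fragment of first-order logic, with constants, has the finite model property, and its satisfiability problem is in 2ExpTime [7,8]. With polynomial overhead, it expresses $\mathcal{ELHI}_\bot$ TBoxes, qABoxes and their negations, distinctness of individuals, and the statement that an element has a given $\Gamma$-type.

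**(T2)** For every finite relational structure $X$ and all $\gamma,n$, there is a finite $X'$ of girth greater than $\gamma$ such that $X'\to X$, and $X'\to Y$ implies $X\to Y$ for all $Y$ with at most $n$ elements [13].

**(T3)** The monadic second-order (MSO) theory of a given regular, finitely branching, ordered labelled tree is decidable. If an MSO formula with free set variables has a solution in the tree, then a regular solution can be computed [20].

By (T1), the good profiles and their templates are computable, and membership in $K_\pi$ is decidable.

Proposition 1 rests on the following lemma.

**Lemma 1.** *Let $\pi$ be a profile.*

*(a) $K_\pi$ is closed under $+$.*

*(b) Every $\pi$-model maps into $D_\pi$. Moreover, $D_\pi$ is a model of $\mathcal N$ in which each element $t$ has $\Gamma$-type $t$.*

*(c) Every sparse qABox $q$ with $q\to D_\pi$ lies in $K_\pi$.*

*Proof.* (a) Let $J,J'$ be $\pi$-models. They agree on the $\Gamma$-types of the individuals. By induction on concepts, every element therefore keeps its $\Gamma$-type in $J+J'$. The role inclusions also hold, so $J+J'$ is a model of $\mathcal N$.

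Suppose that $p\in\mathfrak B$ maps into $J+J'$. Instantiate the variables that are sent to individuals. Each block of this instance belongs to $\mathfrak B$ and maps into $J$ or into $J'$. As the profiles agree, each maps into $J$. Hence $p\to J$, and $J+J'$ is a $\pi$-model.

(b) Sending each element to its $\Gamma$-type is a homomorphism. We show by induction that $t$ satisfies $C\in\Gamma$ in $D_\pi$ iff $C\in t$. Only existential restrictions need an argument. If $\exists\rho.C\in t$, a witness in a $\pi$-model gives a $\rho$-edge to some $t'\ni C$. Conversely, every such edge is realized in a $\pi$-model, which forces $\exists\rho.C\in t$. So the concept inclusions hold in $D_\pi$. The role inclusions hold by the definition of its edges.

(c) Let $h:q\to D_\pi$. Passing to an instance of $q$, which is still sparse, we may assume that $h$ sends no variable to an individual. Extend $q$ to a structure $X$ by treating every variable $x$, old or new, as follows.

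- Add $A(x)$ for each concept name $A\in h(x)$.
- For each edge $\rho(h(x),t)$ of $D_\pi$, add $\rho(x,t)$ if $t$ is an individual. Otherwise add $\rho(x,y)$ for a fresh variable $y$ with $h(y)=t$.

Then $X$ is sparse. Let $\hat X$ be its closure under the role inclusions, and let $J=\hat X+J_0$ for some $\pi$-model $J_0$. By (b), $h$ extends to a homomorphism $J\to D_\pi$ that sends each element of $J_0$ to its $\Gamma$-type in $J_0$.

Every $x$ has $\Gamma$-type $h(x)$ in $J$. It satisfies no other concept of $\Gamma$, because homomorphisms preserve concepts. Elements of $J_0$ satisfy all of $h(x)$ already in $J_0$, and variables of $X$ do so by induction on concepts. So $J$ is a model of $\mathcal N$ whose individuals have the right $\Gamma$-types.

It remains to show that each $p\in\mathfrak B$ with $p\to J$ maps into a $\pi$-model. As in (a), we may assume that $p$ is mapped into $\hat X$ with variables going to variables. If $p$ is a ground atom, it holds in $D_\pi$ and thus in some $\pi$-model.

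Otherwise, for each atom in the image of $p$, choose an atom of $X$ that implies it under the role inclusions. These atoms form a block $p'$ with at most $\gamma$ atoms. Its variable graph is a tree, since $X$ is sparse. Thus $C_{p'}$ belongs to some $h(x)$, so it is nonempty in some $\pi$-model. Both $p'$ and $p$ map into that model. ∎

**Proof of Proposition 1.** (1) A repair in $K_\pi$ maps into $\mathrm{ch}(\mathcal A)$ and into $D_\pi$, hence into $R_\pi$. This proves the if direction.

Conversely, suppose that $S\not\models q$ for a finite $q\subseteq R_\pi$. By (T1), $S$ has a finite model $M$ with $q\not\to M$. We find a sparse qABox $q'$ with $q'\to q$ and $q'\not\to M$. If a ground atom of $q$ fails in $M$, take that atom. Otherwise regard $r(x,a)$ and $r(a,x)$, for $a\in\mathsf{Ind}$, as unary atoms about $x$. In this signature, the structure on the variables of $q$ does not map into $M$. Apply (T2) to it with $n=|M|$, and translate back.

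Now $\mathcal A\models q'$, and $q'\in K_\pi$ by Lemma 1(c). So $q'$ is a repair in $K_\pi$ that $S$ does not entail.

(2) Suppose that $B+\mathcal N$ is optimal and $B\in K_\pi$ with $\pi$ good. For each repair $q\in K_\pi$, Lemma 1(a) shows that $B+q$ is a repair, so $B+\mathcal N\models q$ by (R5). By (1), $B+\mathcal N\models R_\pi$.

Conversely, assume the stated condition, and let $B+q$ be a repair. Then $B$ and $q$ are repairs in a common class $K_\pi$ with $\pi$ good. By (1), $B+\mathcal N\models q$, which is (R5). ∎

Proposition 2 needs two lemmas.

**Lemma 2.** *If $X$ is regular and consistent, then $\mathrm{ch}(X)$ is effectively regular. Its tree consists of the nodes of $X$, called old, and one new node for each new element. Its sorts distinguish old nodes from new ones.*

*Proof.* The assignment $\mathrm{tp}_X$ labels the tree of $X$ with finitely many labels. It is the least labelling that satisfies certain conditions on adjacent nodes, so it is the unique solution of an MSO formula. By (T3) it is effectively regular. Refine the sorts accordingly, attach the trees $W_t$, and close the edges under the role inclusions. ∎

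From now on, connectivity refers to all role atoms, read without direction. For a node $v$ of a regular structure $R$, restrict $R$ to the bags in the subtree at $v$. A *piece at $v$* is a component of this restriction that meets the bag of $v$. Its *port* is its intersection with that bag. Homomorphisms from a piece fix the individuals that it contains.

A piece is the disjoint union of its port and some pieces at children of $v$, its *subpieces*. Each atom of the piece lies within the port, within a subpiece, or between the port and the port of a subpiece. Every subpiece has at least one atom of the last form.

The *kind* of a piece consists of the sort of $v$ and the position of the port in the bag. It determines the piece up to isomorphism. The ports are the classes of the least family of equivalence relations, one per sort, that relates two elements whenever they are linked through atoms of the bag, atoms to child bags, and equivalences in child bags. So the kinds can be computed in time polynomial in the description of $R$.

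Each component of $R$ is a piece at the highest node that it meets. The components are exactly the pieces at the root and the pieces with no atom to the parent bag. Their finitely many kinds are therefore computable too.

**Lemma 3.** *Let $P$ be a piece of a regular structure, and let $Y$ be regular. Let $\varphi$ be an MSO property of sets of nodes of $Y$ that is inherited by subsets. It is decidable whether there is a homomorphism $P\to Y$ such that the set of nodes whose bags it meets satisfies $\varphi$.*

*Proof.* By search, find $L$ such that in every piece any two port elements are joined by a path of length at most $L$. A *placement* is a kind $\kappa$ with a map $f$ from its port into $Y$. We require that $f$ fixes individuals, preserves the atoms within the port, and takes values in bags at mutual distance at most $L$.

A placement is specified by the node of its first value and one of finitely many descriptions relative to that node. A set $S$ of placements is therefore a tuple of sets of nodes, and MSO can express the following conditions.

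- $S$ contains a placement of the kind of $P$.
- For each $(\kappa,f)\in S$ and each subpiece of $\kappa$, of kind $\kappa'$, there is $(\kappa',f')\in S$ such that $f$ and $f'$ preserve the atoms between the two ports.
- The set of nodes met by $S$ satisfies $\varphi$.

A homomorphism as in the lemma yields such a set, by restriction to the ports of $P$ and its iterated subpieces. Conversely, such a set yields a homomorphism, by choosing placements from the top down. Its image meets only nodes met by $S$. Now apply (T3). ∎

**Proof of Proposition 2.** The components of $R$ have finitely many kinds, and supports can be united. So it suffices to treat one component $P$. We claim that $P$ has a finite support in $X$ iff one of the following holds.

(i) Some homomorphism $P\to\mathrm{ch}(X)$ meets only finitely many old nodes.

(ii) $P$ has no individuals, and for some $t=\mathrm{tp}_X(x)$ every finite part of $P$ maps into $W_t$.

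If (ii) holds, take a finite $X'\subseteq X$ in which $x$ has type $t$. Now suppose that (i) holds. If the image meets no old node, it lies in a single tree, and (ii) holds. Otherwise, being connected, it lies within finitely many old bags and the trees growing from their elements. Take a finite $X'\subseteq X$ that contains these bags and the atoms among them, and gives their elements their full types. Then $P\to\mathrm{ch}(X')$.

Conversely, let $X'\models P$ with $X'\subseteq X$ finite. Fix $x_0\in P$, an individual if possible. Let $P_n$ be the finite ball of radius $n$ around $x_0$, and choose $h_n:P_n\to\mathrm{ch}(X')$.

If $h_n(x_0)$ takes some value infinitely often, König's lemma gives $P\to\mathrm{ch}(X')$, because $\mathrm{ch}(X')$ has finite degree. This yields (i). Otherwise $P$ has no individuals, and the distance of $h_n(x_0)$ from $X'$ tends to infinity. Every ball then maps into one of the finitely many trees of $\mathrm{ch}(X')$. One tree serves for infinitely many balls, hence for all of them. It is contained in the corresponding tree of $\mathrm{ch}(X)$, which yields (ii).

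Condition (i) is decidable by Lemmas 2 and 3, since finiteness is MSO-definable on finitely branching trees.

To decide (ii), fix one of the finitely many types $t$ that occur in $X$. Form the finite directed multigraph whose vertices are the types in $W_t$, with an arc from $s$ to the corresponding successor type for each $\exists\rho.C\in s$. Let $Y_s$ be its universal cover at $s$. This is the tree of walks from $s$ that use arcs in either direction but never immediately undo a step. Give its nodes and arcs the same atoms as in $W_t$. Then $Y_s$ is regular, with singleton bags; individuals play no role in it.

Call a set of nodes *fork-free* if none of its members has two incoming arcs from the set. A finite connected fork-free set has a unique source, so it embeds into $W_t$. Conversely, $W_t$ embeds into $Y_s$ as a fork-free set, with any chosen element of type $s$ going to the root.

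It follows that all finite parts of $P$ map into $W_t$ iff, for some $s$, there is a homomorphism $P\to Y_s$ with fork-free image. For the if direction, restrict it to the balls $P_n$. For the only-if direction, choose $s$ such that infinitely many $P_n$ map into $W_t$ with $x_0$ at an element of type $s$. Transfer these maps to $Y_s$ and apply König's lemma. The limit is fork-free, because a fork involves only three nodes. Lemma 3 decides this last condition. ∎

**Proof of Theorem 1.** The structure $R_\pi+\mathcal N$ maps into $D_\pi$, so it is consistent. All tests are effective by (T1) and Proposition 2, and Step 1 ensures that Step 2 ends. Since $\mathcal A\models B_\pi$, the qABox $B_\pi$ is a repair iff $\Pi\ne\emptyset$. By Proposition 1(2), Step 4 outputs $B_\pi+\mathcal N$ exactly when it is an optimal solution. The same test applies to any given solution.

Let $B+\mathcal N$ be optimal, with $B\in K_\pi$ and $\pi$ good. Then $B\to R_\pi$ and $B+\mathcal N\models R_\pi$. The image of $B$, together with $\mathcal N$, is thus a finite support, so $B_\pi$ is defined. Both $B+\mathcal N$ and $B_\pi+\mathcal N$ entail $R_\pi$, and hence each other. Therefore $B_\pi+\mathcal N$ is output.

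Finally, we show that every solution is entailed by an optimal one iff each $R_\pi$ with $\pi$ good is entailed by some output. The latter condition is decidable, and it is sufficient by Proposition 1(1). For necessity, suppose that no output entails $R_\pi$. By Proposition 1(1), each output fails to entail some repair in $K_\pi$. The sum of these finitely many repairs is a repair by Lemma 1(a), and no output entails it. ∎

**Proof of Theorem 2.**

**(The upper bound)** By Remark 1, assume $\mathcal F=\emptyset$. Then $\Gamma$ has polynomially many members, and all profiles are good. There are exponentially many templates, each of exponential size, and (T1) computes them in doubly exponential time. Each $D_\pi$ is now itself a $\pi$-model, so $K_\pi=\{q\mid q\to D_\pi\}$.

Suppose that $B_\pi$ is defined. Templates are finite models of $\mathcal N$, and a structure maps into a finite one iff all its finite parts do. Hence $B_\pi\in K_{\pi'}$ iff $R_\pi\to D_{\pi'}$. Likewise, $B_\pi+\mathcal N\models R_{\pi'}$ implies $R_{\pi'}\to D_\pi$. The converse holds because $R_{\pi'}\to D_\pi$ gives $R_{\pi'}\to R_\pi$. So an optimal solution exists iff some $\pi$ satisfies both:

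(α) $R_\pi$ has a finite support in $R_\pi+\mathcal N$;

(β) for every $\pi'$, if $R_\pi\to D_{\pi'}$ then $R_{\pi'}\to D_\pi$.

*Components without individuals can be ignored.* Let $\mathcal A^\circ$ and $U^\circ$ be copies of $\mathcal A$ and $\mathrm{ch}(\mathcal A)$ with the individuals renamed to variables. Adding $U^\circ$ to a model does not change its profile. So $U^\circ$ maps into every template, and $\mathcal A^\circ\to R_\pi$. A component of $R_\pi$ without individuals maps into $U^\circ$. It therefore maps into every template, and it is entailed by the finite image of $\mathcal A^\circ$ in $R_\pi$.

It remains to take a component $P$ that contains an individual, and to decide whether it maps into $Y$ while meeting only finitely many old nodes. Here $Y$ is $\mathrm{ch}(R_\pi+\mathcal N)$, or a template regarded as a single old bag.

*The structure $Y$ has a description of exponential size.* Without inverse roles, the type of an element depends only on what is reachable from it by directed paths. Also, $R_\pi$ is a model of $\mathcal T$, being a product of models. So outside the root bag, the type of $(u,d)$ consists of the members of $\mathsf{sub}$ that hold at both $u$ and $d$. The types in the root bag are then found by saturation in exponential time.

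*Ports go into single bags.* In $P$ and in $Y$, every atom between different bags leads from parent to child. Consider a homomorphism into $Y$ from a piece at a non-root node, and suppose that one port element goes to the bag of a non-root node $v$. By induction along paths in the piece, every element $j$ levels below the port goes to a descendant of $v$ that lies $j$ levels below $v$. So the whole port goes to the bag of $v$. The only other possibility is that the whole port goes to the root bag.

*A game.* A position consists of a non-root kind, a sort of $Y$, and a map from the port to a bag of that sort that preserves concept atoms. Spoiler chooses a subpiece. Duplicator chooses a child of the current node of $Y$; at the root she may also stay. She then maps the new port into the chosen bag, preserving its concept atoms and the atoms between the two ports. A player who cannot move loses. Duplicator wins an infinite play if it visits the root sort or new sorts infinitely often.

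This is a Büchi game of doubly exponential size. Such games are positionally determined and can be solved in polynomial time [14].

If a position extends to a homomorphism that meets finitely many old nodes, Duplicator wins by following it. Indeed, a play that stays at old non-root nodes descends forever. Conversely, a positional winning strategy defines a homomorphism from the top down. No play following it repeats a position with an old non-root sort, since Spoiler could repeat that cycle forever. So the homomorphism meets old nodes only to a bounded depth.

The port of $P$ and the ports of its subpieces have exponentially many elements in total, say $m$. Since $P$ is connected and contains an individual, and each subpiece port goes into one bag, any homomorphism sends these elements to depth at most $m$. Try all the doubly exponentially many maps of these elements to depth at most $m$. Accept if one of them fixes individuals, preserves atoms, and gives a winning position for each subpiece. This decides (α) and (β) in doubly exponential time.

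**(The lower bound)** A *tiling instance* consists of $n\ge2$ in unary, a finite set $\Theta$, tiles $\vartheta_0,\vartheta_1\in\Theta$, and relations $E_{b,d}\subseteq\Theta^2$ for $b\in\{0,1\}$ and $d\in\{-1,0,1\}$. A *tiling* is a map $\theta:\{0,1\}^*\times\mathbb Z_{2^n}\to\Theta$ with
$$\theta(\varepsilon,0)=\vartheta_0,\qquad\theta(\varepsilon,i)=\vartheta_1\ \ (i\ne0),\qquad(\theta(u,i),\theta(ub,i+d))\in E_{b,d}.$$

Existence of a tiling is 2ExpTime-hard, since alternating exponential space equals 2ExpTime [11]. Take an alternating machine with its input built into its states, working on a blank cyclic tape of $2^n$ cells. We may assume that each step is determined by an existential bit followed by a universal bit $b$, that the first existential bit is irrelevant, and that every computation ends by idling in an accepting or rejecting state.

A *content* is a tape symbol, possibly with a non-rejecting state and an existential bit. A tile is a content together with the three contents around that cell in the preceding configuration. The relation $E_{b,d}$ says that the first tile's content is the second tile's entry at offset $-d$, and that the second tile's content results from its triple under $b$, with any new existential bit. The tiles $\vartheta_0,\vartheta_1$ describe the initial head cell and a blank cell. A tiling exists iff the existential player has a winning strategy.

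*The setting.* We use concept names $G$, $\mathit{Bad}$ and *labels* $L_j^e$ for $j<n$ and $e\in\{0,1\}$. The roles are $s_0,s_1,r_0,r_1$. An element has *address* $i$ if its labels are exactly those that spell $i$ in binary.

The condition $i'-i\notin\{-1,0,1\}$ modulo $2^n$ has a DNF of polynomial size in the bits of $i$ and $i'$, because each of the three equations has a CNF of polynomial size. Write each term as a pair $(C,C')$ of conjunctions of labels, for $i$ and $i'$ respectively. The TBox contains, for all bits $j$, roles $r$, values $b$ and terms $(C,C')$:
$$G\sqsubseteq\mathit{Bad}\sqcap\exists r_0.G\sqcap\exists r_1.G,\qquad G\sqsubseteq L_j^0\sqcap L_j^1,\qquad\exists r.\mathit{Bad}\sqsubseteq\mathit{Bad},$$
$$L_j^0\sqcap L_j^1\sqsubseteq\mathit{Bad},\qquad C\sqcap\exists r_b.C'\sqsubseteq\mathit{Bad},$$
$$\exists s_0.L_j^1\sqsubseteq\mathit{Bad},\qquad\exists s_1.(L_0^0\sqcap\dots\sqcap L_{n-1}^0)\sqsubseteq\mathit{Bad}.$$

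The qABox $\mathcal A$ has one individual $a$, variables $g$ and $w$, and a set $H$ of further variables. The set $H$ consists of the pairs $(\vartheta,c)\in\Theta\times\mathbb Z_4$ and *wildcards* $*_j$ for $j<n$. The atoms are as follows.

- $(\vartheta,c)$ carries the labels that spell $c$ in the two lowest bits, and both labels of every other bit. The wildcard $*_j$ carries all labels except $L_j^0$ and $L_j^1$.
- There is an $r_b$-edge from $(\vartheta,c)$ to $(\vartheta',c+d)$ whenever $(\vartheta,\vartheta')\in E_{b,d}$. Each wildcard has $r_0$- and $r_1$-edges to and from every element of $H$.
- $a$ has $s_e$-edges to $g$, to all wildcards, and to all $(\vartheta_e,c)$. The variable $g$ carries $G$.
- $w$ carries all concept names and has edges of all four roles to all elements of $\mathcal A$.

Let $\mathcal N=\emptyset$, and forbid $\mathit{Bad}(a)$. A universal model $U$ of $\mathcal A$ arises by growing a binary tree $\{0,1\}^*$ of $G$-elements with root $g$ and adding the derived concept names. We show that a tiling exists iff an optimal solution does.

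*Suppose that $\theta$ is a tiling.* Let $q$ be a repair, with $f:q\to U$. We define $h:q\to\mathcal A$. Elements that are not reachable from $a$ by a directed path go to $w$. No reachable element is entailed to be $\mathit{Bad}$. So a reachable element $x$ does not carry $G$ and has at most one label for each bit.

If $f(x)\in H\cup\{a\}$, put $h(x)=f(x)$. Otherwise $f(x)$ is a tree node $u$. If $x$ has an address $i$, put $h(x)=(\theta(u,i),i\bmod4)$. If it has none, put $h(x)=*_j$ for a bit $j$ at which $x$ has no label.

Along an $r_b$-edge between reachable elements with addresses, the address changes by $-1$, $0$ or $1$. An $s_0$-successor of $a$ can only have address 0, and an $s_1$-successor cannot have address 0. Hence $h$ is a homomorphism.

Thus every repair maps into $\mathcal A$. After applying Remark 1, every repair maps into one of the finitely many qABoxes $\mathcal A\times D_\pi$, and these are themselves repairs. One that is maximal under entailment gives an optimal solution.

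*Suppose that $B$ is optimal.* Let $P$ have the elements $a$ and $(u,i)\in\{0,1\}^*\times\mathbb Z_{2^n}$, where $(u,i)$ has address $i$. Its edges are $s_0(a,(\varepsilon,0))$, all $s_1(a,(\varepsilon,i))$ with $i\neq0$, and all $r_b((u,i),(ub,i+d))$. Then $P\to U$, and $P$ is a model of $\mathcal T$ without $\mathit{Bad}$.

Obtain a universal model $W$ of $B$ by growing trees from its $G$-elements and adding the derived concept names. The individual $a$ carries no concept name in $W$ or in $P$. Each left-hand side in $\mathcal T$ has at most one existential restriction, so $W+P$ is a model in which $\mathit{Bad}(a)$ fails. By (R5), $B\models P$.

The part of $W$ reachable from $a$ has no $G$-element, so it is finite. Hence $P$ maps into that part, and so into $U$ with a finite image. The image of $(u,i)$ is reachable from $a$ by a nonempty path, so it is neither $a$ nor $w$. It is not a tree node, because $(u,i)$ starts an infinite path. It is not a wildcard, because $(u,i)$ has an address. So it has the form $(\theta(u,i),i\bmod4)$, and $\theta$ is a tiling.

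Remark 1 transfers the lower bound to $\mathcal{EL}_\bot$ with $\mathcal F=\emptyset$. ∎

**Proof of Theorem 3.** A two-counter machine has a finite set $\Delta$ of instructions. Each $\delta\in\Delta$ has a source state, a target state, increments $d_1(\delta),d_2(\delta)\in\{-1,0,1\}$, and a set of counters that it tests for zero. The initial instruction $\delta_0$ has zero increments and no tests.

A *run* is a sequence $\delta_0\delta_1\dots$ in which consecutive states match. Its counter values are $n_i(-1)=0$ and $n_i(\ell)=n_i(\ell-1)+d_i(\delta_\ell)$. They must be nonnegative, and $n_i(\ell-1)=0$ is required if $\delta_\ell$ tests counter $i$. Existence of an infinite run is undecidable [18]. By König's lemma, it is equivalent to the existence of arbitrarily long runs.

*The target structure.* We use *colours* $\mathsf I,\mathsf H,\mathsf V_i,\mathsf X_i,\mathsf Y_i,\mathsf Z$, for $i=1,2$. There is a *main role* $r_{cc'}$ for each of the pairs
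$$\mathsf{IH},\quad\mathsf{IV}_i,\quad\mathsf{HH},\quad\mathsf{HV}_i,\quad\mathsf{HY}_i,\quad\mathsf V_i\mathsf X_i,\quad\mathsf X_i\mathsf Y_i,\quad\mathsf V_i\mathsf Y_i,\quad\mathsf Y_i\mathsf Z.$$
The only individual is $a$, of colour $\mathsf I$. The instructions are variables of colour $\mathsf H$. There are also *cells* $(n,\kappa)$, where $n\in\mathbb N$ and $\kappa$ is one of $\mathsf V_i,\mathsf X_i,\mathsf Y_{i\delta},\mathsf Z$. The colour of a cell is $\kappa$, with any index $\delta$ dropped. The main edges are as follows, for all $n$ and $\delta$.

| Pair | Edges |
|---|---|
| $\mathsf{IH}$ | from $a$ to $\delta_0$ |
| $\mathsf{IV}_i$ | from $a$ to $(0,\mathsf V_i)$ |
| $\mathsf{HH}$ | from $\delta$ to each instruction whose source state is the target state of $\delta$ |
| $\mathsf{HV}_i$ | from $\delta$ to $(n,\mathsf V_i)$ |
| $\mathsf{HY}_i$ | from $\delta$ to $(n,\mathsf Y_{i\delta})$, but only for $n=2$ if $\delta$ tests counter $i$ |
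| $\mathsf V_i\mathsf X_i$ | from $(n,\mathsf V_i)$ to $(n+1,\mathsf X_i)$ |
| $\mathsf X_i\mathsf Y_i$ | from $(n,\mathsf X_i)$ to $(n+1,\mathsf Y_{i\delta})$ |
| $\mathsf V_i\mathsf Y_i$ | from $(n,\mathsf V_i)$ to $(n+2-d_i(\delta),\mathsf Y_{i\delta})$ |

In addition, for every main role $r_{cc'}$, each element of colour $c$ has $r_{cc'}$-edges to all but finitely many cells of colour $\mathsf Z$.

*Generating it from a qABox $B_0$.* List the second components of cells as $\kappa_1,\dots,\kappa_k$, with $\kappa_k=\mathsf Z$. Put $K_k(o)$ into $B_0$, for a variable $o$. Put into $\mathcal T$ the axioms
$$K_{j-1}\sqsubseteq\exists s_j.K_j,\qquad s_j\sqsubseteq t,\qquad t\circ t\sqsubseteq t\qquad(1\le j\le k,\ K_0=K_k).$$
They generate an infinite path from $o$, whose later elements we identify with the cells in lexicographic order. For each $x\in\Delta\cup\{a\}$, add an atom $t_x(x,o)$ with a fresh role $t_x$. The main edges within $\Delta\cup\{a\}$ are atoms of $B_0$. The other edges of a main role $r$ are generated as follows.

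- For an edge from $x$ to one cell, use the chain that consists of $t_x$ and the $s$-roles leading from $o$ to that cell.
- For the edges from $x$ to all cells $(n,\kappa_j)$, use $t_x\circ t\circ s_j\sqsubseteq r$, and also $t_x\circ s_1\sqsubseteq r$ if $j=1$.
- For the edges from $(n,\kappa)$ to $(n+e,\kappa')$, where $e\ge1$, use the chain of $s$-roles leading from $(0,\kappa)$ to $(e,\kappa')$.
- For the edges from $(n,\kappa_j)$, $j<k$, to almost all $\mathsf Z$-cells, use $s_{j+1}\circ t\circ s_k\sqsubseteq r$.

Next add a variable $w$ to $B_0$, with the atoms $G(w)$, $u(w,w)$, $t_w(w,o)$, $t_a(w,o)$, and $u(w,\delta)$ for all $\delta$. Add to $\mathcal T$, for all main roles $r$, $r_{bc}$ and $r_{c'd}$ with $c\ne c'$:
$$t_w\circ t\sqsubseteq u,\qquad u\sqsubseteq r,\qquad G\sqsubseteq\exists u.G,$$
$$\exists u.\top\sqsubseteq\mathit{Bad},\qquad\exists r.\mathit{Bad}\sqsubseteq\mathit{Bad},\qquad\exists r_{bc}.\exists r_{c'd}.\top\sqsubseteq\mathit{Bad}.$$
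The role inclusions are regular: place the $s_j$ and $t_x$ lowest, then $t$, then $u$, then the main roles.

In this proof, universal models are built by applying violated axioms fairly, as usual for Horn theories. Let $M$ be the universal model of $B_0$. It has the main edges described above, and $w$ has $u$-edges to itself, to all instructions and to all cells. Except at $w$, an $r_{bc}$-edge leads from colour $b$ to colour $c$ or $\mathsf Z$, and $\mathsf Z$-cells have no outgoing main edges. So only $w$ is $\mathit{Bad}$ in $M$.

Let $\mathcal A$ extend $B_0$ by a variable $g_0$ and the atoms $G(g_0)$, $r_{\mathsf{IH}}(a,g_0)$ and $r_{\mathsf{IV}_i}(a,g_0)$. Its universal model $U$ extends $M$ by an infinite $u$-path $g_0,g_1,\dots$ of $G$-elements, with $\mathit{Bad}$ on this path and on $a$. No edge of $U$ enters $a$, and none leaves the path. Let $\mathcal N=\emptyset$, and forbid $\mathit{Bad}(a)$. Then $B_0$ is a repair.

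*If there is an infinite run, then $B_0$ is optimal.* Let $q$ be a repair, with $f:q\to U$. We construct $h:q\to M$, which shows that $B_0$ entails every repair.

Let $Q=f^{-1}\{a,g_0,g_1,\dots\}$. No edge enters $Q$ from outside. Let $Q_0$ be the set of elements of $Q$ reachable from $a$ by directed paths. Put $h=f$ outside $Q$, send $Q\setminus Q_0$ to $w$, and fix $a$.

Since $q$ is a repair, no element of $Q_0$ carries $G$ or $\mathit{Bad}$, or has an outgoing $u$-edge. Suppose that $x\in Q_0\setminus\{a\}$ has an outgoing edge. By the last group of axioms, there is a colour $c$ such that all edges into $x$ from $Q_0$ have roles $r_{bc}$, and all edges out of $x$ have roles $r_{cd}$. Let $f(x)=g_\ell$. If $\ell=0$, then $c$ is $\mathsf H$ or $\mathsf V_i$. Define
$$h(x)=\begin{cases}\delta_\ell&\text{if }c=\mathsf H,\\(n_i(\ell),\mathsf V_i)&\text{if }c=\mathsf V_i,\\(n_i(\ell-1)+1,\mathsf X_i)&\text{if }c=\mathsf X_i,\\(n_i(\ell-2)+2,\mathsf Y_{i\delta_{\ell-1}})&\text{if }c=\mathsf Y_i.\end{cases}$$

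Edges among these elements raise $\ell$ by one, and the table shows that they and the edges into them from $a$ are preserved. The row $\mathsf{HY}_i$ uses the zero tests of the run. The row $\mathsf V_i\mathsf Y_i$ uses $n_i(\ell)-d_i(\delta_\ell)=n_i(\ell-1)$.

Send the remaining elements of $Q_0\setminus\{a\}$, which have no outgoing edges, to a $\mathsf Z$-cell so far along the path that it receives all the finitely many required edges. Atoms that start in $Q\setminus Q_0$ are preserved by the construction of $w$. All other atoms are preserved because $f$ preserves them. So $h$ is a homomorphism.

*If some repair $B$ is optimal, then there is an infinite run.* Take $a$ and elements $[\ell,c]$, for $\ell\in\mathbb N$ and $c\ne\mathsf I$, with all edges
$$r_{\mathsf Ic}(a,[0,c])\qquad\text{and}\qquad r_{cc'}([\ell,c],[\ell+1,c'])$$
for which the main role exists. Let $P$ be the part reachable from $a$, and let $P_m$ be its restriction to $\ell\le m$. Sending $[\ell,c]$ to $g_\ell$ gives $P\to U$.

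Let $W$ be the universal model of $B$, and fix $f:W\to U$. No edge enters $a$ in $W$ or in $P$, and no main role occurs on the left of a role inclusion. Hence $W+P$ is a model in which $\mathit{Bad}(a)$ fails. By (R5), $P_m\to W$ for every $m$.

An element of $W$ outside $B$ carries some $K_j$ or carries $G$. In the first case, $f$ does not send it to any $g_\ell$. In the second case it is $\mathit{Bad}$, so it is not reachable from $a$ by main edges. As $B$ is finite, there is a bound $N$, independent of $m$, such that each composite $P_m\to W\to U$ avoids all $g_\ell$ with $\ell>N$.

Let $m>N+2$. The element $[0,\mathsf H]$ starts a path of length $m$, so it is not sent to $g_0$ and must go into $M$. So does its successor $[1,\mathsf Y_i]$. So does $[0,\mathsf V_i]$, because it has an edge to $[1,\mathsf Y_i]$. Every other variable of $P_m$ is reachable from these elements. Thus $P_m$ maps into $M\setminus\{w\}$, and each element with an outgoing edge goes to an element of its own colour.

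For $\ell<m$, write $\delta_\ell$ for the image of $[\ell,\mathsf H]$ and $(n_i(\ell),\mathsf V_i)$ for the image of $[\ell,\mathsf V_i]$. The sequence starts with the initial instruction and zero counters, and consecutive states match.

For $\ell+2<m$, the element $[\ell+1,\mathsf X_i]$ goes to $(n_i(\ell)+1,\mathsf X_i)$. So $[\ell+2,\mathsf Y_i]$ goes to some cell $(n_i(\ell)+2,\mathsf Y_{i\delta})$. The edge from $[\ell+1,\mathsf H]$ forces $\delta=\delta_{\ell+1}$, and it forces $n_i(\ell)=0$ if this instruction tests counter $i$. The edge from $[\ell+1,\mathsf V_i]$ forces $n_i(\ell+1)=n_i(\ell)+d_i(\delta_{\ell+1})$. Hence there are arbitrarily long runs.

An infinite run therefore exists iff $B_0$ is optimal, and iff some optimal solution exists. Remark 1 gives the version with $\mathcal F=\emptyset$. All the axioms used belong to $\mathcal{EL}^{++}$ [6] and to OWL 2 EL. ∎
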